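# A SHORT PROOF OF ARCONES' WEAK CONVERGENCE THEOREM FOR MANAGEABLE TRIANGULAR ARRAYS, WITH A CORRECTION CONCERNING THE ENVELOPES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Arcones (1999) on weak convergence, to an arbitrary limit, of the row sums of a manageable triangular array. The proof uses one symmetrization and one chaining argument. It needs no contraction principle and no uniform estimate for sums of squares. We assume measurability of suprema, as the original proof does tacitly. Under the original hypotheses we obtain convergence for the least envelopes, and a necessary and sufficient condition for convergence for arbitrary envelopes. An example shows that the published statement can fail when the envelopes are too large.

**Keywords:** Weak convergence, manageable arrays, symmetrization, offset Rademacher processes.

**AMS subject classification:** 60B12, 60F17.

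## 1. Introduction.

For each $n\ge1$, let $X_{n,1},\dots,X_{n,k_n}$ be the coordinates of a product of probability spaces $(S_{n,j},\mathcal S_{n,j},P_{n,j})$. For each $t$ in a set $T$, let $f_{n,j}(\cdot,t)$ be a real measurable function on $S_{n,j}$ and let $c_n(t)\in\mathbb R$. Put

$$Z_n(t):=\sum_{j=1}^{k_n}f_{n,j}(X_{n,j},t)-c_n(t).\tag{1.1}$$

Both normalized i.i.d. sums and partial sums of random series have this form. Theorem 2.1 in Arcones (1999) gives conditions for the weak convergence of these processes, without requiring an infinitesimal array or a Gaussian limit. Our purpose is to prove it by a shorter route.

We write $Z_n\xrightarrow{w}Z$ for weak convergence in $l_\infty(T)$, in the sense of Hoffmann-Jørgensen (1991), to a tight version of $Z$. Say that processes $\{\xi_n(t):t\in T\}$ have *small oscillations* if for every $\delta>0$ there is an equivalence relation $\sim$ on $T$, with finitely many classes, such that

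$$\limsup_{n\to\infty}\Pr{}^*\Big\{\sup_{s\sim t}|\xi_n(s)-\xi_n(t)|>\delta\Big\}\le\delta.\tag{1.2}$$

This property passes to sums and differences, by intersecting the relations. The only limit theorem that we quote is the standard criterion (van der Vaart, 1998, Theorem 18.14): *processes with bounded paths converge weakly to a tight limit if and only if their finite dimensional distributions converge and they have small oscillations.*

Let $|\cdot|$ denote the Euclidean norm. A subset of $\mathbb R^k$ is *$r$-separated* if its distinct points are at distance greater than $r$. The packing number $D(r,K)$ is the largest cardinality of an $r$-separated subset of $K$. The next definition is Arcones' variant of Definition 7.9 in Pollard (1990).

DEFINITION 1.1. *Let $F_{n,j}\ge\sup_{t\in T}|f_{n,j}(\cdot,t)|$ be finite measurable functions, called envelopes. For $0<u<1$, set*

$$M(u):=\sup D\Big(u\Big(\sum_j\tau_jF_{n,j}^2(x_j)\Big)^{1/2},\ \big\{(\tau_jf_{n,j}(x_j,t))_{j\le k_n}:t\in T\big\}\Big),$$

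*where the supremum runs over $n\ge1$, $\tau_j\in\{0,1\}$ and $x_j\in S_{n,j}$. Set $J(u):=\int_0^u(\log M(y))^{1/2}dy$. The array is manageable for these envelopes if $J(1)<\infty$.*

Since $M$ is nonincreasing, a manageable array has $M(u)<\infty$ for each $u$. Also $J(u)\to0$ as $u\to0$.

For Gaussian limits, theorems under entropy conditions of this kind are in Alexander (1987), Pollard (1990, Theorem 10.6), van der Vaart and Wellner (1996, Theorem 2.11.1) and Ziegler (1997). The usual method is to symmetrize and then chain conditionally on the sample. If $d_j$ denotes an increment of the $j$-th summand, the resulting bound involves the random radius $\sup(\sum_jd_j^2)^{1/2}$, while the hypotheses only control $\sup\sum_jE[d_j^2]$. A second empirical process, formed by the squares, must then be estimated.

Arcones (1999) first reduces the problem to a Rademacher process by a theorem in Arcones (1998). He then treats the squares by a further symmetrization, a further truncation, the contraction principle and a second entropy bound. The local maximal inequality of van der Vaart and Wellner (2011), for i.i.d. samples, also applies the contraction principle to the squares, and then solves an implicit inequality for the radius.

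We never estimate this radius. Instead, before symmetrizing, we replace each increment $z$ by

$$h(z):=z+\min(|z|,z^2/\eta).\tag{1.3}$$

When $|z|\le\eta$, the added term pays for a negative quadratic penalty, which survives symmetrization and does the localization in the chaining. For all $z$, the added term is at most $z^2/\eta$, so it changes the centering only by a multiple of $\sum_jE[d_j^2]$.

Rademacher processes with a quadratic penalty are the offset processes of Rakhlin and Sridharan (2014) and Liang, Rakhlin and Sridharan (2015). Our Lemma 2.2 is a version of Lemmas 5 and 6 in the latter paper, and rests on the chaining method of Dudley (1967). Symmetrization that retains a penalty appears in the same paper and in Zhivotovskiy and Hanneke (2016, Lemma 5), with an antecedent in Wegkamp (2003). Related bounds involving both sample and population variances are in Panchenko (2003) and Bercu and Touati (2008). Nonlinear changes of the summands with a quadratic error are familiar from Catoni (2012). What we add is the use of (1.3) to obtain Lemma 2.3, and the direct deduction of the limit theorem from it.

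Section 2 contains the theorem and its proof. Section 3 shows that the published statement needs two qualifications: the envelopes cannot be entirely arbitrary, and some measurability must be assumed.

## 2. Weak convergence of the row sums of a manageable array.

Fix $b>0$ and write $Z_n(t)=S_n(t,b)-c_n(t)+L_n(t)$, where

$$S_n(t,b):=\sum_jf_{n,j}(X_{n,j},t)I_{F_{n,j}(X_{n,j})\le b},\qquad L_n(t):=\sum_jf_{n,j}(X_{n,j},t)I_{F_{n,j}(X_{n,j})>b}.$$

Define

$$d_{n,j}(x;s,t):=(f_{n,j}(x,s)-f_{n,j}(x,t))I_{F_{n,j}(x)\le b},\qquad R_n:=\Big(\sum_jF_{n,j}^2(X_{n,j})I_{F_{n,j}(X_{n,j})\le b}\Big)^{1/2}.$$

We abbreviate $d_{n,j}(X_{n,j};s,t)$ to $d_j(s,t)$. Note that $|d_j(s,t)|\le2b$. A *finite partition* is a map $\pi:T\to T$ with finite range and $\pi\circ\pi=\pi$.

The proof in Arcones (1999) applies Fubini's theorem to suprema over $T$. We make the corresponding convention explicit:

(M) *For each $n$ and each continuous $\Phi:\mathbb R^{k_n}\to\mathbb R$, the function $\sup_{s,t\in T}\Phi(d_1(s,t),\dots,d_{k_n}(s,t))$ is measurable for the completed product measure.*

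This holds if $T$ is countable. By the measurable projection theorem, it also holds if $T$ is a Borel subset of a Polish space and the $f_{n,j}$ are jointly measurable. We use it only for the suprema in (2.8).

The *least envelope* is $\sup_t|f_{n,j}(\cdot,t)|$, or its measurable cover if this function is not measurable. Conditions (i)–(vii) below are those of Arcones (1999, Theorem 2.1).

THEOREM 2.1. *Assume (M) and the following conditions:*

*(i) $Z_n$ converges to a process $Z$ in the sense of finite dimensional distributions.*

*(ii) The array $\{f_{n,j}\}$ is manageable for the envelopes $\{F_{n,j}\}$.*

*(iii) $\sup_n\sum_j\Pr\{|f_{n,j}(X_{n,j},t)|\ge b/2\}<\infty$ for every $t\in T$.*

*(iv) Given $\eta>0$, some finite partition $\pi$ satisfies*

$$\limsup_{n\to\infty}\sum_j\Pr{}^*\Big\{\sup_t|f_{n,j}(X_{n,j},t)-f_{n,j}(X_{n,j},\pi(t))|\ge\eta\Big\}\le\eta.$$

*(v) $\sup_nE[R_n^2]<\infty$.*

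*(vi) Given $\eta>0$, some finite partition $\pi$ satisfies*

$$\limsup_{n\to\infty}\sup_t\sum_jE[d_j^2(t,\pi(t))]\le\eta.$$

*(vii) Given $\eta>0$, some finite partition $\pi$ satisfies*

$$\limsup_{n\to\infty}\sup_t\big|E[S_n(t,b)-S_n(\pi(t),b)]-c_n(t)+c_n(\pi(t))\big|\le\eta.$$

*Then:*

*(a) $Z_n\xrightarrow{w}Z$ if the $F_{n,j}$ are the least envelopes and, more generally, whenever*

$$\limsup_{n\to\infty}\sum_j\Pr\{F_{n,j}(X_{n,j})>b\}<\infty.\tag{2.1}$$

*(b) For arbitrary envelopes, $Z_n\xrightarrow{w}Z$ if and only if the processes $L_n$ have small oscillations.*

The published statement asserts convergence for arbitrary envelopes with no further condition. Example 3.1 shows that this is false. Under (M), part (b) identifies exactly the cases in which it is true.

The proof uses two lemmas. Throughout, $\epsilon=(\epsilon_j)$ is a vector of independent Rademacher r.v.'s, independent of all other variables.

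LEMMA 2.2. *Let $V\subset\mathbb R^k$ be bounded and nonempty, and let $\eta,r>0$. Then*

$$Q(V):=E\Big[\sup_{v\in V}\Big(\langle\epsilon,v\rangle-\frac{|v|^2}{4\eta}\Big)\Big]\le2\eta\log D(r,V)+4\int_0^r(2\log D(y,V))^{1/2}dy.$$

PROOF. Let $A\subset\mathbb R^k$ be finite and nonempty, and let $a>0$. Since $\cosh y\le e^{y^2/2}$, we have $E[\exp(\langle\epsilon,v\rangle/a-|v|^2/(2a^2))]\le1$ for every $v$. Summing over $A$ and using Jensen's inequality,

$$E\Big[\max_{v\in A}\Big(\langle\epsilon,v\rangle-\frac{|v|^2}{2a}\Big)\Big]\le a\log\#A.\tag{2.2}$$

If $|v|\le\rho$ on $A$, it follows that

$$E\big[\max_{v\in A}\langle\epsilon,v\rangle\big]\le\inf_{a>0}\Big(\frac{\rho^2}{2a}+a\log\#A\Big)=\rho(2\log\#A)^{1/2}.\tag{2.3}$$

As $\epsilon$ takes finitely many values, it suffices to bound $Q(A)$ for finite $A\subset V$. Put $r_i=2^{-i}r$ and choose $m$ so that $A_m:=A$ is $r_m$-separated. For $i=m-1,\dots,0$, form $A_i$ by scanning $A_{i+1}$ in order of nondecreasing norm, keeping a point when its distance from every point already kept exceeds $r_i$.

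Then $\#A_i\le D(r_i,V)$, and each $v\in A_{i+1}$ has a point $p(v)\in A_i$ with $|v-p(v)|\le r_i$ and $|p(v)|\le|v|$. Hence, by (2.3),

$$Q(A_{i+1})-Q(A_i)\le E\big[\max_{v\in A_{i+1}}\langle\epsilon,v-p(v)\rangle\big]\le r_i(2\log D(r_{i+1},V))^{1/2}\le4\int_{r_{i+2}}^{r_{i+1}}(2\log D(y,V))^{1/2}dy.$$

Sum over $i$, and use $Q(A_0)\le2\eta\log D(r,V)$, which follows from (2.2). $\square$

LEMMA 2.3. *Assume (M) and (ii). Let $n\ge1$, $\eta>0$ and $0<u<1$. There is a r.v. $W_n\ge0$ with*

$$E[W_n]\le8\eta\log M(u)+192\,J(u)E[R_n]\tag{2.4}$$

*such that, outside one null set, every pair $s,t\in T$ with $\max_j|d_j(s,t)|\le\eta$ satisfies*

$$\Big|\sum_j\big(d_j(s,t)-E[d_j(s,t)]\big)\Big|\le W_n+\frac2\eta\sum_jE[d_j^2(s,t)].\tag{2.5}$$

PROOF. The function $h$ in (1.3) is 3-Lipschitz and satisfies $h^2(z)\le4z^2$. Also $h(z)\le z+z^2/\eta$, with equality when $|z|\le\eta$. So the functions $\phi_{\pm1}:=\pm h-h^2/(4\eta)$ satisfy

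$$z\le\phi_1(z)\quad\text{for }|z|\le\eta,\qquad -z\le\phi_{-1}(z)+2z^2/\eta\quad\text{for all }z.\tag{2.6}$$

For a pair $s,t$ as in the statement, and omitting $(s,t)$ from the notation, (2.6) gives

$$\sum_j(d_j-E[d_j])\le\sum_j\big(\phi_1(d_j)+E[\phi_{-1}(d_j)]\big)+\frac2\eta\sum_jE[d_j^2].\tag{2.7}$$

We symmetrize the first sum on the right. For $e\in\{-1,1\}^{k_n}$ and $x\in\prod_jS_{n,j}$, let

$$U(e,x):=\sup_{s,t\in T}\sum_j\phi_{e_j}(d_{n,j}(x_j;s,t)).\tag{2.8}$$

This function is bounded, nonnegative (take $s=t$), and measurable by (M). Let $X=(X_{n,j})_j$ and let $X'$ be an independent copy of $X$. Obtain $(Y,Y')$ from $(X,X')$ by exchanging the two $j$-th coordinates whenever $\epsilon_j=-1$. Both $(\epsilon,Y)$ and $(-\epsilon,Y')$ have the law of $(\epsilon,X)$. For all $s,t$,

$$\begin{aligned}&\sum_j\big(\phi_1(d_{n,j}(X_j;s,t))+\phi_{-1}(d_{n,j}(X_j';s,t))\big)\\&\qquad=\sum_j\big(\phi_{\epsilon_j}(d_{n,j}(Y_j;s,t))+\phi_{-\epsilon_j}(d_{n,j}(Y_j';s,t))\big)\le U(\epsilon,Y)+U(-\epsilon,Y').\end{aligned}$$

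Let $W_n$ be the integral of the last expression over $(\epsilon,X')$, with $X$ fixed. By Fubini's theorem it is defined almost surely, and $E[W_n]=2E[U(\epsilon,X)]$. Integrating the display shows that $W_n$ bounds the first sum on the right of (2.7), for all $s,t$ at once. Since $d_j(t,s)=-d_j(s,t)$, this proves (2.5).

To prove (2.4), fix $X$ and let

$$K:=\big\{(f_{n,j}(X_{n,j},t)I_{F_{n,j}(X_{n,j})\le b})_j:t\in T\big\},\qquad V:=\big\{(h(v_j-w_j))_j:v,w\in K\big\}.$$

Then $E_\epsilon[U(\epsilon,X)]=Q(V)$. Suppose that $R_n>0$ and let $0<y<1$. By (ii), a maximal $yR_n$-separated subset of $K$ has at most $M(y)$ points, and the closed balls of radius $yR_n$ around them cover $K$. So $M(y)^2$ closed balls of radius $6yR_n$ cover $V$, whence $D(12yR_n,V)\le M(y)^2$. Lemma 2.2 with $r=12uR_n$ gives

$$Q(V)\le4\eta\log M(u)+96\,J(u)R_n.$$

This also holds if $R_n=0$, for then $V=\{0\}$. Taking expectations yields (2.4). $\square$

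PROOF OF THEOREM 2.1. By (v), $C:=\sup_nE[R_n]<\infty$. By (vii) and $|S_n(t,b)|\le k_nb$, the function $c_n$ is bounded for large $n$, so $Z_n$ has bounded paths for large $n$.

Let $\delta>0$ and $\eta,u\in(0,1)$. Apply (iv), (vi) and (vii) with $\eta^2/5$ in place of $\eta$. Write $s\sim t$ when each of the three resulting maps takes the same value at $s$ and at $t$. By the triangle inequality, for all large $n$,

$$\sup_{s\sim t}\sum_jE[d_j^2(s,t)]\le\eta^2,\qquad\sup_{s\sim t}\Big|\sum_jE[d_j(s,t)]-c_n(s)+c_n(t)\Big|\le\eta,$$

and, outside a set of outer probability at most $\eta$,

$$\max_j\sup_{s\sim t}|f_{n,j}(X_{n,j},s)-f_{n,j}(X_{n,j},t)|\le\eta.\tag{2.9}$$

Put $Z_n':=Z_n-L_n$. Almost surely on the set where (2.9) holds, Lemma 2.3 gives $\sup_{s\sim t}|Z_n'(s)-Z_n'(t)|\le W_n+3\eta$. By Markov's inequality, for large $n$,

$$\Pr{}^*\Big\{\sup_{s\sim t}|Z_n'(s)-Z_n'(t)|>\delta\Big\}\le\eta+\delta^{-1}\big(3\eta+8\eta\log M(u)+192\,CJ(u)\big).$$

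Choosing first $u$ and then $\eta$ small makes the right side at most $\delta$. Thus the $Z_n'$ have small oscillations. Consequently the $Z_n$ have them if and only if the $L_n$ do, and (b) follows from (i) and the criterion stated after (1.2).

For (a), let $N_n:=\#\{j:F_{n,j}(X_{n,j})>b\}$. When (2.9) holds, $\sup_{s\sim t}|L_n(s)-L_n(t)|\le\eta N_n$. So, for large $n$,

$$\Pr{}^*\Big\{\sup_{s\sim t}|L_n(s)-L_n(t)|>\delta\Big\}\le\eta+\delta^{-1}\eta E[N_n].$$

Condition (2.1) says that $\limsup_nE[N_n]<\infty$. Under it the $L_n$ therefore have small oscillations, and (b) applies.

Finally, suppose that the envelopes are the least ones, and take $\pi$ from (iv) with $\eta=b/2$. Then

$$\Pr\{F_{n,j}(X_{n,j})>b\}\le\Pr{}^*\Big\{\sup_t|f_{n,j}(X_{n,j},t)-f_{n,j}(X_{n,j},\pi(t))|\ge\frac b2\Big\}+\sum_{s\in\pi(T)}\Pr\Big\{|f_{n,j}(X_{n,j},s)|\ge\frac b2\Big\}.$$

Summing over $j$ and using (iii) and (iv) gives (2.1). $\square$

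Condition (iii) enters only in the last paragraph, so it can be omitted when (2.1) is assumed. The hypotheses of Theorem 2.3 and of Corollaries 2.4, 2.6 and 2.7 in Arcones (1999) each imply (2.1).

There is a second way to allow larger envelopes. Let $G_{n,j}$ be the least envelopes. Keep $F_{n,j}$ in (ii) and in the factor $F_{n,j}^2$ in $R_n$, but truncate everywhere according to whether $G_{n,j}\le b$. The same proof then gives $Z_n\xrightarrow{w}Z$ from (M) and (i)–(vii) alone. Indeed, Definition 1.1 allows any choice of $\tau_j\in\{0,1\}$, and the last paragraph of the proof bounds the expected number of $j$ with $G_{n,j}(X_{n,j})>b$.

## 3. Two examples concerning the hypotheses.

In both examples $k_n=n$, $b=1$, $c_n=0$, $Z=0$ and $0\le f_{n,j}\le n^{-1}$. Thus (iii) holds, and (iv) holds with a constant map $\pi$. In both, $\sup_t|Z_n(t)|=1$ identically. This rules out weak convergence, because a tight limit with zero marginals is almost surely zero.

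EXAMPLE 3.1. *Conditions (M) and (i)–(vii) do not suffice for arbitrary envelopes.* Let $T=\{1,2,\dots\}$, $f_{n,j}(x,t)=n^{-1}I_{t=n}$ and $F_{n,j}\equiv2$. Since $T$ is countable, (M) holds. We have $Z_n(t)=I_{t=n}$, which gives (i). Each set in Definition 1.1 has at most two points, which gives (ii). The indicators $I_{F_{n,j}\le b}$ vanish, so (v), (vi) and (vii) hold. Yet $Z_n(n)=1$.

EXAMPLE 3.2. *Condition (M) cannot simply be deleted, even for the least envelopes.* We use the classical construction of Durst and Dudley (1981). Let $T$ and each $S_{n,j}$ be the set of countable ordinals. Give $S_{n,j}$ the $\sigma$-field of countable and co-countable sets, with probability zero on the countable sets. Let $f_{n,j}(x,t)=n^{-1}I_{x\le t}$ and $F_{n,j}\equiv n^{-1}$.

For each $t$, $f_{n,j}(X_{n,j},t)=0$ almost surely, so (i), (vi) and (vii) hold. Since $R_n^2=n^{-1}$, so does (v). The vectors in Definition 1.1 have nested supports. If $m=\sum_j\tau_j\ge1$, two of them are at distance greater than $um^{1/2}/n$ only when the sizes of their supports differ by more than $u^2m$. Hence $M(u)\le1+u^{-2}$, and (ii) holds. Yet $Z_n(t)=1$ at $t=\max_jX_{n,j}$.

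## References

[1] ALEXANDER, K. S. (1987). Central limit theorems for stochastic processes under random entropy conditions. *Probab. Theory Related Fields* **75** 351–378.

[2] ARCONES, M. A. (1998). Weak convergence of the row sums of a triangular array of empirical processes. *High Dimensional Probability. Progr. Probab.* **43** 1–25. Birkhäuser, Basel.

[3] ARCONES, M. A. (1999). Weak convergence for the row sums of a triangular array of empirical processes indexed by a manageable triangular array of functions. *Electron. J. Probab.* **4**, no. 7, 1–17.

[4] BERCU, B. AND TOUATI, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **18** 1848–1869.

[5] CATONI, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48** 1148–1185.

[6] DUDLEY, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* **1** 290–330.

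[7] DURST, M. AND DUDLEY, R. M. (1981). Empirical processes, Vapnik–Chervonenkis classes and Poisson processes. *Probab. Math. Statist.* **1** 109–115.

[8] HOFFMANN-JØRGENSEN, J. (1991). *Stochastic Processes on Polish Spaces.* Various Publications Series **39**. Aarhus University.

[9] LIANG, T., RAKHLIN, A. AND SRIDHARAN, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. 28th Conference on Learning Theory.* arXiv:1502.06134.

[10] PANCHENKO, D. (2003). Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.* **31** 2068–2081.

[11] POLLARD, D. (1990). *Empirical Processes: Theory and Applications.* Institute of Mathematical Statistics, Hayward, California.

[12] RAKHLIN, A. AND SRIDHARAN, K. (2014). Online nonparametric regression. *Proc. 27th Conference on Learning Theory.*

[13] VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

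[14] VAN DER VAART, A. W. AND WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[15] VAN DER VAART, A. W. AND WELLNER, J. A. (2011). A local maximal inequality under uniform entropy. *Electron. J. Statist.* **5** 192–203.

[16] WEGKAMP, M. (2003). Model selection in nonparametric regression. *Ann. Statist.* **31** 252–273.

[17] ZHIVOTOVSKIY, N. AND HANNEKE, S. (2016). Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922.

[18] ZIEGLER, K. (1997). Functional central limit theorems for triangular arrays of function-indexed processes under uniformly integrable entropy conditions. *J. Multivariate Anal.* **62** 233–272.
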